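# Nearly exact feasibility certificates for multi-agent scenario optimization with private datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in which each of $m$ agents enforces its own uncertain constraint on a private set of independent scenarios. The goal is an a priori bound on the probability that the solution violates the constraint of some agent under a new realization of the uncertainty. Let $d$ bound the number of decision variables, or the support rank, and let $N_1>d$ be the size of the smallest dataset. We determine the best possible confidence parameter to within a factor $\exp(3d/(2(N_1-d)))$, for any number of agents, dataset sizes and violation level. No non-degeneracy condition is needed. A slightly weaker bound is proved when $d$ only bounds the cardinality of the support set and $N_1-d\ge3$. Finally, when agents constrain only part of the decision vector, we bound the violation in terms of a sum of independent Gamma variables, provided that this sum has mean less than one.

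## 1. INTRODUCTION

Agents that cooperate on a common decision often know the uncertainty affecting them only through data, which they may be unwilling to share. Following Falsone et al. (2020), we consider $m$ agents facing the robust convex program

$$
\mathrm P_\delta:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad x\in\bigcap_{\delta\in\Delta}\bigcap_{i=1}^m X_i(\delta).
$$

Here $X\subseteq\mathbb R^n$, the set $X_i(\delta)$ is the constraint of agent $i$, and $\delta$ has an unknown distribution $\mathbb P$. Agent $i$ holds a list $S_i$ of $N_i$ independent scenarios drawn from $\mathbb P$. The lists may be

(a) common, that is, identical for all agents; or

(b) private, that is, mutually independent.

In place of $\mathrm P_\delta$, the agents solve

$$
\mathrm P_N:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^m\bigcap_{\delta\in S_i} X_i(\delta),
$$

where $N$ is the total number of independent scenarios. The robustness of the solution $x^\star$ is measured by the violation probability

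$$
V(x)=\mathbb P\Big\{\delta:\ x\notin\bigcap_{i=1}^m X_i(\delta)\Big\}.
$$

An a priori certificate is a pair $(\varepsilon,\beta)$ such that $\mathbb P^N\{V(x^\star)>\varepsilon\}\le\beta$.

Case (a) is settled by Campi and Garatti (2008). For case (b), Theorem 2 of Falsone et al. (2020), which builds on Margellos et al. (2018), certifies the level

$$
\varepsilon=\max_{d_1+\dots+d_m\le d}\ \sum_{i=1}^m\left[1-\left(\frac{\beta_i}{(d+1)\binom{N_i}{d_i}}\right)^{1/(N_i-d_i)}\right],\qquad \sum_i\beta_i=\beta, \tag{1}
$$

where $d$ bounds the cardinality of the support set. Every agent contributes to this sum, even when $d_i=0$. Non-convex problems were treated by Manieri et al. (2023).

The closest work to ours is Garatti et al. (2026). Under a non-degeneracy assumption, they obtain a posteriori certificates for general consistent decision schemes, and deduce a priori bounds that include one uniform in $m$. They leave the removal of non-degeneracy to future work.

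This paper asks what the best possible a priori certificate is. Order the agents so that $N_1\le\dots\le N_m$, and let $d<N_1$ bound the dimension or the support rank. Our main result, Theorem 1, shows that the smallest $\beta$ valid for all well-posed convex programs satisfies

$$
e^{-(d-1)/(N_1-d+1)}\,\Psi_d(\varepsilon)\ \le\ \beta_d^\star(\varepsilon)\ \le\ (1-d/N_1)^{-1/2}\,\Psi_d(\varepsilon),
$$

where $\Psi_d$ is an explicit minimum over one scalar. In the numerical example of Falsone et al. (2020), the two sides differ by less than 2%. There, (1) exceeds $0.14$ for 15 agents, while the optimal level lies between $0.0190$ and $0.0192$ for every $m$.

When $N_1\varepsilon/d>\exp(3d/(2(N_1-d)))$, the upper bound is also strictly better than anything obtainable as the worst case of a general a posteriori certificate (Remark 2).

The difficulty is that the division of the violation among the agents depends on the data. Replacing it with the worst division fixed in advance gives a false bound (Proposition 2). We instead pass to datasets of Poisson size, where the total violation is dominated by a Gamma variable, and return to fixed sizes through a likelihood ratio. The ratio can be controlled uniformly in $m$ because at most $d$ scenarios determine the solution.

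Section 2.1 recalls case (a). Section 2.2 proves Theorem 1, a variant for support sets (Theorem 2), and a refinement for constraints with local structure (Theorem 3). Section 3 applies these results to distributed optimization, and Section 4 concludes.

## 2. MULTI-AGENT SCENARIO APPROACH

We use the hypotheses of Falsone et al. (2020), with closedness made explicit.

**Assumption 1** (convexity and well-posedness).

1. The function $f:\mathbb R^n\to\mathbb R$ is convex, and the sets $X$ and $X_i(\delta)$ are closed and convex.
2. Each set $X\cap X_i(\delta)$ is compact.
3. For every finite $S\subseteq\Delta$, the set $X\cap\bigcap_i\bigcap_{\delta\in S}X_i(\delta)$ is non-empty.

Ties are broken by successively minimizing a fixed finite list of real-valued convex functions, the last of which is strictly convex. A convex tie-break rule that already selects a unique point takes this form on appending $\|x\|^2$. As is customary, measurability is assumed throughout.

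A *support set* is a sublist of scenarios of smallest cardinality that yields the same solution as the full list. Its cardinality is denoted by $s^\star$.

A family of constraints has *support rank* at most $r$ if there is a subspace $L$ with $\dim L\le r$ such that $C+L^\perp=C$ for every set $C$ in the family (Schildbach et al., 2013). The support rank never exceeds $n$.

### 2.1 Common scenarios

If all agents use the same $N$ scenarios, $\mathrm P_N$ is an ordinary scenario program with constraint $\bigcap_iX_i(\delta)$. For programs whose feasible sets have non-empty interior, Campi and Garatti (2008) proved that

$$
\mathbb P^N\{V(x^\star)>\varepsilon\}\le\Pr\{\mathrm{Bin}(N,\varepsilon)<n\}, \tag{2}
$$

with equality for fully supported programs. We seek a statement of comparable precision for private scenarios.

### 2.2 Private scenarios

From now on the datasets are independent, $N_1\le\dots\le N_m$, and $\varepsilon\in(0,1)$. Put

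$$
V_i(x)=\mathbb P\{x\notin X_i(\delta)\},\qquad T(x)=\sum_{i=1}^mV_i(x)\ \ge\ V(x).
$$

Let $0=r_0\le r_1\le\dots\le r_m$ be integers such that the constraints of agents $1,\dots,i$ together have support rank at most $r_i$. Set $g_i=r_i-r_{i-1}$. One may always take $r_1=\dots=r_m=n$.

We write $(a)_k=a(a-1)\cdots(a-k+1)$, and $\Gamma_g$ for a sum of $g$ independent unit exponentials, with $\Gamma_0=0$. Define

$$
p(a;y)=e^{-y}\frac{y^a}{a!},\qquad F_d(y)=\sum_{a=0}^{d-1}p(a;y)=\Pr\{\Gamma_d>y\},\qquad D(a,y)=y-a+a\ln\frac ay .
$$

The inequality $\ln t\le t-1$ gives $0\le D(a,y)\le(a-y)^2/y$ for $a,y>0$. We set $D(a,0)=\infty$.

***Reduction to regular programs.*** Regard each scenario as labelled by its agent, and let $x(S)$ be the solution for a finite list $S$ of labelled scenarios. A list is *irreducible* if deleting any one entry changes its solution. A *basis* of $S$ is an irreducible sublist with the same solution as $S$.

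We call a program *regular* if $X$ is compact, $f$ is strictly convex, and the basis is almost surely unique for all dataset sizes. Regular programs are non-degenerate in the usual sense.

The next lemma removes degeneracy by a random perturbation, an idea due to Campi and Garatti (2008).

**Lemma 1.** An upper bound on $\mathbb P^N\{T(x^\star)>\varepsilon\}$ that holds for all regular programs with rank bounds $r_1,\dots,r_m$ holds for all programs satisfying Assumption 1 with those rank bounds.

*Proof.* By the finite intersection property, some point of $X$ lies in every $X_i(\delta)$. Intersect $X$ with a closed ball containing this point. This preserves Assumption 1, and it preserves $x^\star$ whenever $x^\star$ lies in the ball. Letting the radius grow, we may assume that $X$ is compact.

Suppose first that $f$ is strictly convex. Append to $\delta$ an independent variable $u$, uniform on $[0,1]$. For $\rho>0$ use the constraints

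$$
X_i^\rho(\delta,u)=\{x:\operatorname{dist}(x,X_i(\delta))\le\rho u\},
$$

which obey the same rank bounds.

We claim that the perturbed program is regular. Fix the $\delta$-components of a list, and let $\varphi_B$ be the optimal cost of a sublist $B$ as a function of the variables $u$. If there are two distinct bases $B$ and $B'$, we may assume that some entry $z$ lies in $B\setminus B'$. Then

$$
\varphi_B=\varphi_{B'}\qquad\text{and}\qquad\varphi_B>\varphi_{B\setminus z}. \tag{3}
$$

Freeze all variables except $u_z$, so that $\varphi_{B'}$ and $\varphi_{B\setminus z}$ are constant. On $[0,\infty)$, the function $u_z\mapsto\varphi_B$ is convex, non-increasing and eventually equal to $\varphi_{B\setminus z}$. It is therefore strictly decreasing wherever it exceeds that constant. Hence (3) holds for at most one value of $u_z$. There are finitely many triples $(B,B',z)$, so Fubini's theorem proves the claim.

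As $\rho\downarrow0$, every limit point of the perturbed solution $x^\rho$ is feasible for $\mathrm P_N$ and costs at most $f(x^\star)$. Thus $x^\rho\to x^\star$. If $x^\star\notin X_i(\delta)$, closedness gives $x^\rho\notin X_i^\rho(\delta,u)$ for all small $\rho$. By Fatou's lemma, the perturbed violation probabilities satisfy

$$
\liminf_{\rho\downarrow0}T^\rho(x^\rho)\ge T(x^\star),\qquad \liminf_{\rho\downarrow0}V^\rho(x^\rho)\ge V(x^\star). \tag{4}
$$

A second application gives $\Pr\{T(x^\star)>\varepsilon\}\le\liminf\Pr\{T^\rho(x^\rho)>\varepsilon\}$, as required.

In general, $x^\star$ successively minimizes $f=f_1,\dots,f_q$, with $f_q$ strictly convex. Replace the last two functions by $f_{q-1}+\gamma f_q$, with $\gamma>0$, and call the new solution $x^\gamma$. Comparison with $x^\star$ gives $f_q(x^\gamma)\le f_q(x^\star)$, and $f_{q-1}(x^\gamma)\to f_{q-1}(x^\star)$ as $\gamma\downarrow0$. Hence $x^\gamma\to x^\star$. The same Fatou argument and induction on $q$ complete the proof. ∎

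We also need the support rank bound of Schildbach et al. (2013), applied to groups of agents.

**Lemma 2.** In a regular program, an irreducible list contains at most $r_i$ scenarios of agents $1,\dots,i$.

*Proof.* Let $B$ be irreducible, let $B_0$ consist of its entries from these agents, and suppose that $|B_0|>r_i$. Let $\Pi$ be the orthogonal projection onto the subspace in the definition of $r_i$. Let $C$ be the convex set of points of $X$ that satisfy the constraints in $B\setminus B_0$ and cost strictly less than $x(B)$.

Consider $\Pi C$ together with the projections of the constraints in $B_0$. Any $r_i+1$ of these sets intersect. If $\Pi C$ is not among them, they all contain $\Pi x(B)$. Otherwise some $z\in B_0$ is omitted, and they all contain $\Pi x(B\setminus z)$.

By Helly's theorem the whole family intersects. The constraints in $B_0$ depend on $x$ only through $\Pi x$, so some point of $C$ satisfies all of them. This contradicts the optimality of $x(B)$. ∎

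***A bound based on Poissonization.*** Let $\pi_a=p(a;a)$, so that $p(a;y)=\pi_ae^{-D(a,y)}$. For integers $0\le k<M$, $\lambda>0$ and $v\in[0,1]$, direct substitution gives

$$
\frac{(M)_k(1-v)^{M-k}}{\lambda^ke^{-\lambda v}}
=\frac{p(M-k;\lambda(1-v))}{p(M;\lambda)}
=\frac{\pi_{M-k}}{\pi_M}\,e^{D(M,\lambda)-D(M-k,\lambda(1-v))}. \tag{5}
$$

We have $\pi_{a+1}/\pi_a=(1+1/a)^a/e$ and $(1+1/a)^a<e<(1+1/a)^{a+1/2}$. Hence $\pi_a$ decreases and $\sqrt a\,\pi_a$ increases, so that

$$
1\le\frac{\pi_{M-k}}{\pi_M}\le\Big(1-\frac kM\Big)^{-1/2}. \tag{6}
$$

Related bounds on ratios of binomial and Poisson probabilities appear in Dümbgen et al. (2021).

**Proposition 1.** Let Assumption 1 hold and suppose that $\mu:=\sum_ig_i/N_i<1$. For all $0<\lambda_1\le\dots\le\lambda_m$,

$$
\mathbb P^N\{T(x^\star)>\varepsilon\}\le\frac{\exp\big(\sum_iD(N_i,\lambda_i)\big)}{\sqrt{1-\mu}}\ \Pr\Big\{\sum_{i=1}^m\frac{\Gamma_{g_i}}{\lambda_i}>\varepsilon\Big\},
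$$

where the $m$ Gamma variables are independent.

The first step of the proof is the counting argument of wait-and-judge theory (Campi and Garatti, 2018; see Garatti et al., 2026, for several datasets). Deriving Gamma laws by varying a Poisson intensity is an idea from stochastic geometry (Møller and Zuyev, 1996; Zuyev, 1999).

*Proof.* By Lemma 1 we may assume that the program is regular.

*Step 1: the joint law.* Let $K_i$ be the number of basis elements belonging to agent $i$. For $k=(k_1,\dots,k_m)$, let $B$ be a list with $k_i$ independent scenarios of each agent $i$. Define a measure on $[0,1]^m$ by

$$
\nu_k(E)=\frac{\Pr\{B\text{ is irreducible},\ (V_i(x(B)))_{i=1}^m\in E\}}{k_1!\cdots k_m!}.
$$

A sublist is a basis exactly when it is irreducible and its solution satisfies all the remaining constraints. The basis is almost surely unique. Therefore, for datasets of sizes $M_1,\dots,M_m$, the joint law of $K$ and the individual violations is

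$$
\prod_i(M_i)_{k_i}(1-v_i)^{M_i-k_i}\ \nu_k(dv),\qquad k_i\le M_i. \tag{7}
$$

If the $M_i$ are independent Poisson variables with means $\lambda_i$, averaging (7) yields

$$
Q_\lambda(k,dv)=\prod_i\lambda_i^{k_i}e^{-\lambda_iv_i}\ \nu_k(dv).
$$

In particular, $Q_\lambda$ is a probability measure for every positive vector $\lambda$. Under this measure we write $T=\sum_iv_i$.

*Step 2: change of measure.* Fix $k$ with $\nu_k\ne0$, and put $|k|=\sum_ik_i$. List the agent indices in increasing order, with $i$ repeated $k_i$ times, and call the $j$th entry $\iota_j(k)$. Lemma 2 gives $k_1+\dots+k_i\le g_1+\dots+g_i$ for all $i$. Hence

$$
|k|\le r_m,\qquad \iota_j(k)\ge\iota_j(g)\quad\text{for }j\le|k|. \tag{8}
$$

Since the $N_i$ are non-decreasing, $\sum_ik_i/N_i\le\mu$. Thus $k_i<N_i$ and $\prod_i(1-k_i/N_i)\ge1-\mu$. Applying (5) and (6) to each factor of (7), with $M_i=N_i$, we obtain

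$$
\mathbb P^N\{T(x^\star)>\varepsilon\}\le(1-\mu)^{-1/2}\,e^{\sum_iD(N_i,\lambda_i)}\,Q_\lambda\{T>\varepsilon\}. \tag{9}
$$

*Step 3: domination under $Q_\lambda$.* For $t\ge0$, the measure $Q_{(\lambda_1+t,\dots,\lambda_m+t)}$ has mass one. Equivalently,

$$
\mathbb E_{Q_\lambda}\Big[e^{-tT}\prod_i(1+t/\lambda_i)^{K_i}\Big]=1. \tag{10}
$$

Given $K=k$, put $\alpha_j=\lambda_{\iota_j(k)}$ and $\gamma_j=\lambda_{\iota_j(g)}$. By (8), $\alpha_j\ge\gamma_j$ for $j\le|k|$. Construct

$$
Z=\sum_{j=1}^{r_m}I_jE_j/\gamma_j
$$

from variables that, given $K$, are independent of each other and of $T$. The $E_j$ are unit exponentials. For $j\le|k|$, $I_j$ is Bernoulli with mean $1-\gamma_j/\alpha_j$, and for $j>|k|$ we set $I_j=1$. Because

$$
\frac\gamma\alpha+\Big(1-\frac\gamma\alpha\Big)\frac1{1+t/\gamma}=\frac{1+t/\alpha}{1+t/\gamma},
$$

we have $\mathbb E[e^{-tZ}\mid K,T]=\prod_i(1+t/\lambda_i)^{K_i-g_i}$. Now (10) gives

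$$
\mathbb E\,e^{-t(T+Z)}=\prod_i(1+t/\lambda_i)^{-g_i}.
$$

By uniqueness of Laplace transforms, $T+Z$ has the law of $\sum_i\Gamma_{g_i}/\lambda_i$. Since $Z\ge0$, the result follows from (9). ∎

***A nearly exact a priori bound.*** Let $\beta_d^\star(\varepsilon)$ be the supremum of $\mathbb P^N\{V(x^\star)>\varepsilon\}$ over all distributions and all programs satisfying Assumption 1 whose constraints together have support rank at most $d$. The sizes $N_1,\dots,N_m$ are held fixed. Define

$$
A(H)=\sum_{i:\,N_i<H}D(N_i,H),\qquad \Psi_d(\varepsilon)=\min_{H\ge N_1}e^{A(H)}F_d(H\varepsilon). \tag{11}
$$

The minimum exists, since the logarithm of the objective is at least $D(N_1,H)-H\varepsilon$, which tends to infinity.

**Theorem 1.** For every $m\ge1$, all $1\le d<N_1\le\dots\le N_m$ and every $\varepsilon\in(0,1)$,

$$
\exp\Big(-\frac{d-1}{N_1-d+1}\Big)\Psi_d(\varepsilon)\ \le\ \beta_d^\star(\varepsilon)\ \le\ \frac{\Psi_d(\varepsilon)}{\sqrt{1-d/N_1}}. \tag{12}
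$$

In particular, every program satisfying Assumption 1 with support rank at most $d$ obeys

$$
\mathbb P^N\{V(x^\star)>\varepsilon\}\le\frac{e^{-N_1\varepsilon}}{\sqrt{1-d/N_1}}\sum_{j=0}^{d-1}\frac{(N_1\varepsilon)^j}{j!}. \tag{13}
$$

*Proof.* For the upper bound, apply Proposition 1 with $r_1=\dots=r_m=d$ and $\lambda_i=\max\{N_i,H\}$. The choice $H=N_1$ gives (13). The proof of the lower bound has three steps and uses only $d\le N_1$.

*Step 1: a family of programs.* Let $X$ be the unit ball of $\mathbb R^d$, and let $f(x)=\|x-x_0\|^2$ for a unit vector $x_0$. Take $\delta=(J,\xi)$ with independent components. The vector $\xi$ is uniform on the unit sphere. The index $J\in\{0,\dots,m\}$ has $\Pr\{J=i\}=w_i$ for $i\ge1$, where $\varepsilon<\sum_{i\ge1}w_i\le1$. Set

$$
X_i(\delta)=\{x:\xi^\top x=0\}\ \text{ if }J=i,\qquad X_i(\delta)=\mathbb R^d\ \text{ otherwise}.
$$

If fewer than $d$ hyperplanes are imposed, then almost surely $x_0$ is outside the span of their normals, so $x^\star\ne0$. Almost every new hyperplane then misses $x^\star$, and $V(x^\star)=\sum_{i\ge1}w_i>\varepsilon$. Letting $w$ tend to any $v\ge0$ with $\sum_iv_i=\varepsilon$, we get

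$$
\beta_d^\star(\varepsilon)\ge\Phi(v):=\Pr\Big\{\sum_i\mathrm{Bin}(N_i,v_i)<d\Big\}, \tag{14}
$$

where the binomial variables are independent.

*Step 2: the choice of $v$.* For $Y$ Poisson with mean $H\varepsilon$, put $b=\mathbb E[Y\mid Y<d]$. Then $b<H\varepsilon$ and $b\le d-1$. The logarithmic derivative of the objective in (11) is

$$
\frac1H\Big[\sum_i(H-N_i)_+-(H\varepsilon-b)\Big].
$$

It is negative at $H=N_1$, so it vanishes at a minimizer. Fix a minimizer $H$ and set

$$
v_i=\frac{\varepsilon\,(H-N_i)_+}{H\varepsilon-b}.
$$

Then $\sum_iv_i=\varepsilon$. For $i\in I:=\{i:N_i<H\}$, rearranging gives

$$
y_i:=H(1-v_i)=N_i-bv_i/\varepsilon\ \ge\ N_1-d+1. \tag{15}
$$

*Step 3: estimating $\Phi(v)$.* Write $Y=\sum_{i\in I}Y_i$, with independent Poisson variables $Y_i$ of means $Hv_i$. Let $\mathbb E'$ and $\operatorname{Var}'$ denote moments conditional on $Y<d$.

The left side of (5) is the ratio of the $\mathrm{Bin}(M,v)$ and Poisson$(\lambda v)$ probabilities at $k$. Hence (5), the lower bound in (6) and Jensen's inequality give

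$$
\Phi(v)\ge\Psi_d(\varepsilon)\,\mathbb E'e^{-\sum_{i\in I}D(N_i-Y_i,\,y_i)}\ge\Psi_d(\varepsilon)\exp\Big(-\sum_{i\in I}\frac{\operatorname{Var}'Y_i}{y_i}\Big). \tag{16}
$$

The last step uses $D(a,y)\le(a-y)^2/y$ and $\mathbb E'Y_i=bv_i/\varepsilon=N_i-y_i$.

For $d=1$ the variances vanish. For $d\ge2$, with $F_0=0$,

$$
\mathbb E'[Y(Y-1)]=(H\varepsilon)^2\frac{F_{d-2}(H\varepsilon)}{F_d(H\varepsilon)}=b\;\mathbb E[Y\mid Y<d-1]\le b^2.
$$

Given $Y$, the variable $Y_i$ is $\mathrm{Bin}(Y,v_i/\varepsilon)$. It follows that $\mathbb E'[Y_i(Y_i-1)]\le(\mathbb E'Y_i)^2$, that is, $\operatorname{Var}'Y_i\le\mathbb E'Y_i$. By (15), the last sum in (16) is at most $(d-1)/(N_1-d+1)$. ∎

The ratio of the two bounds in (12) is at most $\exp(3d/(2(N_1-d)))$, however large $m$ is and however small the probability is.

For datasets of equal size the proof selects $v_i=\varepsilon/m$. Thus $\beta_d^\star(\varepsilon)$ agrees, to within the same factor, with $\Pr\{\mathrm{Bin}(mN_1,\varepsilon/m)<d\}$. This is the counterpart of (2) for private data.

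**Remark 1** (beyond convexity). In the upper bound, convexity enters only through Lemmas 1 and 2. The bound therefore also holds for non-convex programs with a fixed tie-break order, provided that they are solvable on every finite list and that, for all dataset sizes, their basis is almost surely unique and has at most $d$ elements.

One might expect (14), maximized over $v$, to be an equality. It is not, so some correction factor is unavoidable.

**Proposition 2.** If $m=d=2$, $N_1=N_2=M$ and $M\varepsilon\ge2$, then $\beta_2^\star(\varepsilon)>\max_{v_1+v_2=\varepsilon}\Phi(v)$.

*Proof.* Among sums of a given number of independent Bernoulli variables with a given mean, the binomial maximizes the probability of being at most $j$, for integers $j$ not exceeding the mean minus one (Hoeffding, 1956, Theorem 4). Thus $\max\Phi=\Pr\{\mathrm{Bin}(2M,\varepsilon/2)\le1\}$.

Fix $h\in(\varepsilon/2,1/2)$ and $c\in(0,1)$. Minimize $x_2$ over $X=\{x:x_1^2\le x_2\le2\}$. For $i,j\in\{1,2\}$ and $u\in[0,h]$, put

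$$
q_j(u)=\big((-1)^j(1-u),\,(1-u)^2\big),\qquad t_{ij}(u)=h+(-1)^{i+j}c\,(h-u).
$$

Note that $t_{ij}(u)>u$ for $u<h$, and that $t_{1j}(u)+t_{2j}(u)=2h$.

Let $\delta$ be uniform on $[0,1]$. Its *position* is $\omega_1=\delta$ for agent 1 and $\omega_2=1-\delta$ for agent 2. Let $X_i(\delta)$ be the convex hull of the compact set consisting of

- the point $(0,2)$;
- the origin if $\omega_i\ge h$, and the point $q_i(\omega_i)$ if $\omega_i<h$;
- all points $q_j(u)$ with $t_{ij}(u)\le\omega_i$.

Points on the parabola are extreme in $X$, so they belong to this hull only if they are listed. Hence $V=2h>\varepsilon$ at the origin and at every $q_j(u)$.

If all sampled positions are at least $h$, the solution is the origin. Suppose instead that one scenario of agent $j$ has position $u<h$, and that every other scenario of each agent $i$ has position at least $t_{ij}(u)$. Then $q_j(u)$ is feasible. It is also the unique lowest point of the distinguished scenario's constraint, so it is the solution.

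These events are disjoint. Therefore $\mathbb P^N\{V(x^\star)>\varepsilon\}$ is at least

$$
(1-h)^{2M}+2M\int_0^h\big(1-h-c(h-u)\big)^{M-1}\big(1-h+c(h-u)\big)^M\,du .
$$

Let $h\downarrow\varepsilon/2$. At $c=0$ the resulting expression equals $\max\Phi$, and its derivative in $c$ there is $Mh^2(1-h)^{2M-2}>0$. A small positive $c$ proves the claim. ∎

***A bound in terms of the support set.*** The bound (1) also allows $d$ to be smaller than the support rank, provided that $s^\star\le d$. We now cover this situation, again allowing degeneracy.

We use the following single-dataset result (Calafiore, 2026b, Theorem 1, applied to Example 1 there). Consider a scenario program that is solvable on every finite list, including the empty one, with ties resolved in a fixed order. With $M>d$ independent and identically distributed scenarios and $u\in(0,1)$,

$$
\Pr\{s^\star\le d,\ V(x^\star)>u\}\le\Pr\{\mathrm{Bin}(M,u)\le d\}. \tag{17}
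$$

For $M\le d$ the inequality is trivial.

**Theorem 2.** Let Assumption 1 hold and let $1\le d<N_1$. Choose $\tau\in(0,1)$ such that $\eta:=2e^{-(N_1-d)\tau^2/4}<1$, and put $\theta=(1-\tau)/(1+\tau)$. For every $H\ge N_1$,

$$
\mathbb P^N\{s^\star\le d,\ V(x^\star)>\varepsilon\}\le\frac{e^{A(H)}}{(1-\eta)^d\sqrt{1-d/N_1}}\sum_{j=0}^d\theta^{\,j-d}\,p(j;H\varepsilon). \tag{18}
$$

The supremum of the left side is at least $e^{-d/(N_1-d)}\Psi_{d+1}(\varepsilon)$, even over regular programs in $d+1$ variables.

*Proof.* The truncation in Lemma 1 does not increase $s^\star$ when $x^\star$ lies in the ball, so we may take $X$ compact. Extend each dataset to an infinite independent sequence. For a vector $M$ of sizes, let $x_M$ and $s_M$ be the solution and the support cardinality for the first $M_i$ scenarios of each agent. Put

$$
\lambda_i=\max\{N_i,H\},\qquad U=\Big\{x:\sum_i\lambda_iV_i(x)>H\varepsilon\Big\},\qquad E=\{s^\star\le d,\ x^\star\in U\}.
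$$

Since $V(x)>\varepsilon$ implies $x\in U$, it suffices to bound $\Pr(E)$.

*Step 1: Poisson sizes.* Let the $M_i$ be independent Poisson variables with means $\theta\lambda_i$, and put $\Lambda=\sum_i\lambda_i$. Given their total number, the pooled scenarios are, up to order, independent and identically distributed, with label $i$ having probability $\lambda_i/\Lambda$. The violation probability for this mixture is $\sum_i\lambda_iV_i/\Lambda$. Applying (17) with $u=H\varepsilon/\Lambda$ and averaging gives

$$
\Pr\{s_M\le d,\ x_M\in U\}\le F_{d+1}(\theta H\varepsilon). \tag{19}
$$

*Step 2: comparing two sizes.* Choose a support set of $\mathrm P_N$ uniformly at random, and let $K_i$ count its scenarios from agent $i$.

On $E$ we have $V_i(x^\star)<1$ for all $i$, almost surely. Indeed, each agent has a scenario outside the support set. For a fixed sublist $B$, the event that $V_i(x(B))=1$ while $x(B)$ satisfies an independent constraint of agent $i$ has probability zero.

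For deterministic $M$, put $M_i'=\min\{M_i,N_i\}$. We claim that

$$
\mathbb E\Big[\mathbf 1_E\prod_i\frac{(M_i')_{K_i}}{(N_i)_{K_i}}\,(1-V_i(x^\star))^{M_i-N_i}\Big]\le\Pr\{s_M\le d,\ x_M\in U\}. \tag{20}
$$

By exchangeability within each dataset, the product of the fractions is the conditional probability, given $x^\star$ and $K$, that the chosen support set lies among the first $M'_i$ scenarios of each agent. When this happens, $x_{M'}=x^\star$, $s_{M'}\le d$, and $x_{M'}$ satisfies the other $N_i-M_i'$ constraints of each agent. Integrating over those other scenarios bounds the left side of (20) by

$$
\mathbb E\Big[\mathbf 1\{s_{M'}\le d,\ x_{M'}\in U\}\prod_i(1-V_i(x_{M'}))^{M_i-M_i'}\Big].
$$

The last product is the conditional probability that $x_{M'}$ satisfies the next $M_i-M_i'$ constraints of each agent. In that case $x_M=x_{M'}$ and $s_M\le s_{M'}$. This proves (20).

*Step 3: a Gamma estimate.* For integers $a\ge N_1-d$ and all $y>0$,

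$$
F_{a+1}(\theta y)\ge(1-\eta)\,p(a;y)/\pi_a. \tag{21}
$$

To see this, put $y_0=(1+\tau)(a+1)$, so that $\theta y_0=(1-\tau)(a+1)$. The density of $\Gamma_{a+1}$ is $p(a;\cdot)$. By Chernoff's inequality, its mass on $[\theta y_0,y_0]$ is at least $1-2e^{-(a+1)\tau^2/4}\ge1-\eta$. Since $p(a;y)\le\pi_a$, this proves (21) for $y\le y_0$.

For $y>y_0$, put $c=\theta(y-y_0)$. The ratio $p(a;t+c)/p(a;t)=e^{-c}(1+c/t)^a$ decreases in $t$, and $a\le y_0+c\le y$. Hence

$$
F_{a+1}(\theta y)\ge\int_{\theta y_0}^{y_0}p(a;t+c)\,dt\ge(1-\eta)\frac{p(a;y_0+c)}{p(a;y_0)}\ge(1-\eta)\frac{p(a;y)}{\pi_a}.
$$

*Step 4: averaging.* Average (20) over the Poisson sizes of Step 1. The average of the product factors over the agents. For agent $i$, write $k=K_i$, $v=V_i(x^\star)$, $a=N_i-k$ and $y=\lambda_i(1-v)$. By (5),

$$
R_i:=\frac{(\theta\lambda_i)^ke^{-\theta\lambda_iv}}{(N_i)_k(1-v)^a}=\theta^ke^{(1-\theta)\lambda_iv}\,\frac{p(N_i;\lambda_i)}{p(a;y)}.
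$$

If $k=0$, the $i$th factor equals $R_i$. If $k\ge1$, keeping only the terms $k\le M_i\le N_i$ shows that it is at least $R_iF_{a+1}(\theta y)$.

At most $d$ agents have $k\ge1$. By (6) and (21), the product of all the factors is therefore, on $E$, at least

$$
\theta^d\,e^{(1-\theta)H\varepsilon}\,e^{-A(H)}\,(1-\eta)^d\sqrt{1-d/N_1}.
$$

Together with (19), this gives (18).

*Step 5: the lower bound.* Use the hyperplane programs from the proof of Theorem 1 in dimension $d+1$. When at most $d$ hyperplanes are imposed, $s^\star\le d$ and $V(x^\star)>\varepsilon$ almost surely. The estimate of $\Phi(v)$ in that proof gives the stated bound.

The perturbation of Lemma 1 makes these programs regular and preserves $s^\star\le d$ on the same event. By (4) and Fatou's lemma, the bound persists in the limit. ∎

An admissible $\tau$ exists whenever $N_1-d\ge3$. After minimizing over $H$, the right side of (18) is at most

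$$
(\theta(1-\eta))^{-d}(1-d/N_1)^{-1/2}\,\Psi_{d+1}(\varepsilon).
$$

If $d^2\ln N_1=o(N_1)$, take $\tau=2\sqrt{\ln N_1/(N_1-d)}$. The ratio of the two bounds in Theorem 2 then tends to one, uniformly in $m$, $\varepsilon$ and the other dataset sizes.

**Remark 2** (comparison with a posteriori certificates). Consider any a posteriori certificate with confidence $1-\beta$ that is valid for non-degenerate convex programs of every dimension, such as those of Garatti et al. (2026). Let $\varepsilon<1$ be the largest level it reports when there are at most $d$ support scenarios. Theorem 2 and the termwise inequality $F_{d+1}(y)\ge(y/d)F_d(y)$ force

$$
\beta\ge e^{-d/(N_1-d)}\,\frac{N_1\varepsilon}{d}\,\Psi_d(\varepsilon).
$$

This exceeds the upper bound in (12) whenever $N_1\varepsilon/d>\exp(3d/(2(N_1-d)))$. In that range, Theorem 1 is strictly stronger than every a priori bound obtained in this way.

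For a numerical comparison, take the values used by Falsone et al. (2020): $N_i=4500$, $d=50$, $\beta=10^{-5}$ and $\beta_i=\beta/m$.

| Result | Agents | Violation level |
|---|---|---|
| Bound (1) | $m=15$ | larger than $0.14$ |
| Theorem 2, when $s^\star\le50$ | any $m$ | $0.0197$ is valid |
| Theorem 1, support rank at most $50$ | any $m$ | $0.0192$ is valid |
| Lower bound (14), with $v=(\varepsilon,0,\dots,0)$ | any $m$ | $0.0190$ is not valid |

Both upper bounds use $H=N_1$, and Theorem 2 uses the value of $\tau$ given above.

***Private scenarios with local structure.*** An agent with few scenarios does less harm if it constrains few directions. The next result quantifies this, and allows the directions constrained by different agents to overlap.

**Theorem 3.** Let Assumption 1 hold, with rank bounds $r_1,\dots,r_m$. Let $G=\sum_i\Gamma_{g_i}/N_i$ with independent summands, and suppose that $\mu=\mathbb EG<1$. Then

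$$
\mathbb P^N\{V(x^\star)>\varepsilon\}\le(1-\mu)^{-1/2}\,\Pr\{G>\varepsilon\}. \tag{22}
$$

Consequently, for $\beta\in(0,1)$ and $\ell=\ln\big(1/(\beta\sqrt{1-\mu})\big)$, with confidence at least $1-\beta$,

$$
V(x^\star)\le\sum_i\frac{g_i}{N_i}+\sqrt{2\ell\sum_i\frac{g_i}{N_i^2}}+\frac{\ell}{N_1}. \tag{23}
$$

Conversely, there is a linear program with the same rank bounds for which $V(x^\star)$ has the law of $1-e^{-G}$.

*Proof.* Proposition 1 with $\lambda_i=N_i$ gives (22).

For independent standard normal variables $\zeta_j$ and a non-zero vector $a\ge0$, Lemma 1 of Laurent and Massart (2000) states that

$$
\Pr\Big\{\sum_ja_j(\zeta_j^2-1)\ge2\|a\|_2\sqrt\ell+2\|a\|_\infty\ell\Big\}\le e^{-\ell}.
$$

A unit exponential has the law of $(\zeta_1^2+\zeta_2^2)/2$, so (23) follows.

For the converse we use a coordinatewise envelope, as in Calafiore (2026a, Section 5.3). Minimize $\sum_jx_j$ over $[0,1]^{r_m}$, with $\delta$ uniform on the same cube. Agent $i$ imposes $x_j\ge\delta_j$ for $r_{i-1}<j\le r_i$. The variables $-\ln x_j^\star$ are then independent exponentials, with rate $N_i$ in the block of agent $i$. Since $V(x^\star)=1-\prod_jx_j^\star$, the claim follows. ∎

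Each direction is thus charged once, at the rate of the smallest dataset that constrains it. The upper and lower bounds differ only by the prefactor in (22) and by replacing $\varepsilon$ with $-\ln(1-\varepsilon)=\varepsilon+O(\varepsilon^2)$.

For example, let $n=101$. Suppose that one agent has 1000 scenarios and support rank one, while any number of other agents have $10^5$ scenarios each. At $\beta=10^{-5}$, (23) certifies the level $0.019$. By (14), the dimension alone cannot certify even $0.1$.

## 3. APPLICATION TO DISTRIBUTED OPTIMIZATION

The certificates concern the optimizer of $\mathrm P_N$. Under the hypotheses of the respective theorems, they apply to any distributed algorithm that returns the optimizer selected by the tie-break rule.

*i) Cost-coupled programs.* Here $f=\sum_if_i$ and all agents share $x\in\mathbb R^n$, as in Margellos et al. (2018). Theorem 1 applies with $d=n$. For $\varepsilon\le1/2$, (23) shows that it suffices for each agent to collect

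$$
N_i\ge\frac1\varepsilon\Big(n+\sqrt{2n\ln(2/\beta)}+\ln(2/\beta)\Big)
$$

scenarios. An agent can evaluate this requirement without knowing the size of the network.

*ii) Constraint-coupled programs.* Here agent $i$ owns a block $x_i\in\mathbb R^{n_i}$, and its uncertain constraint involves only that block. The deterministic coupling constraints define $X$, as in Falsone et al. (2017). Theorem 3 applies with $g_i=n_i$.

For ten agents with $n_i=5$, $N_i=4500$ and $\beta=10^{-5}$, (22) certifies the level $0.0192$. The bound for local decision vectors in Theorem 3 of Falsone et al. (2020) gives about $0.113$.

## 4. CONCLUDING REMARKS

For convex programs with private scenarios and support rank at most $d<N_1$, we have determined the optimal confidence parameter to within a factor $\exp(3d/(2(N_1-d)))$. The result allows degeneracy, unequal datasets and any number of agents.

The exact value remains open, and Proposition 2 shows that it must account for how the violation shifts between agents in response to the data. When only $s^\star\le d$ is known, our a priori lower and upper bounds involve $\Psi_d$ and $\Psi_{d+1}$, respectively. Calafiore (2026b) shows that, already for one agent, part of this additional term is necessary.
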